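# On stationary points of the exact penalty in the implicit programming approach to MPECs with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the implicit programming approach to mathematical programs with equilibrium constraints (MPECs), state constraints are handled by an exact penalty, and a bundle method then looks for a Clarke stationary point. We determine what such a point is for the original problem. We treat smooth objectives, strongly regular variational inequalities over polyhedra, polyhedral state constraints, and feasible points satisfying a linear independence condition. As the penalty parameter grows, Clarke stationarity tends to a convexification of the weaker of the two optimality conditions compared by Outrata and Červinka (2009). If the state constraints contain an equation in general position, then for large parameters it is equivalent to weak stationarity, so all sign conditions on the equilibrium multipliers are lost. No larger Lipschitz penalty vanishing on the feasible set removes these points. For affine strongly monotone equilibria with one such equation, we also show that a large parameter confines short-step descent methods of Goldstein type to the active set of their feasible starting point.

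**Keywords:** equilibrium constraints, implicit programming, state constraints, exact penalization, weak stationarity.

## 1. Introduction

We deal with the MPEC

$$
\begin{aligned}
&\text{minimize } f(x,y)\\
&\text{subject to}\\
&\qquad y\in S(x),\quad x\in\omega,\quad y\in\Xi,
\end{aligned}\tag{1}
$$

where $f[\mathbb R^n\times\mathbb R^m\to\mathbb R]$ is continuously differentiable, $S$ is the solution map of an equilibrium problem, and $\omega$, $\Xi$ are closed convex sets. Let $(\hat x,\hat y)$ be a feasible point around which $S$ has a single-valued Lipschitz localization $s$. This is the *implicit programming (ImP) hypothesis*. Put $\theta(x):=f(x,s(x))$ and

$$
\xi:=\nabla_xf(\hat x,\hat y),\quad \gamma:=\nabla_yf(\hat x,\hat y),\quad N:=N_\Xi(\hat y),\quad D(a):=D^*S(\hat x,\hat y)(a).
$$

Outrata and Červinka (2009) compare two optimality conditions for (1). They require, respectively, the existence of $\eta\in N$ with

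$$
0\in\xi+D(\gamma+\eta)+N_\omega(\hat x),\tag{2}
$$

$$
0\in\xi+D(\gamma)+D(\eta)+N_\omega(\hat x).\tag{3}
$$

They show that (2) implies (3), but not conversely, and therefore prefer (2). For computations they minimize the exact penalty function

$$
P_R(x):=\theta(x)+R\,d_\Xi(s(x))
$$

over $\omega$ by the bundle trust region (BT) method of Schramm and Zowe (1992). Such methods aim at points satisfying

$$
0\in\bar\partial P_R(\hat x)+N_\omega(\hat x).\tag{4}
$$

A feasible point fulfilling (4) will be called *$R$-stationary*. It is natural to ask which of the two conditions this procedure actually solves.

Since (4) involves the Clarke subdifferential, some convexification has to be expected. The convexified forms of (2) and (3) are

$$
0\in\xi+\operatorname{conv}D(\gamma+\eta)+N_\omega(\hat x)\quad\text{for some }\eta\in N,\tag{5}
$$

$$
0\in C_\infty+N_\omega(\hat x),\qquad C_\infty:=\xi+\operatorname{conv}D(\gamma)+\operatorname{conv}D(N).\tag{6}
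$$

Without state constraints, (4) is exactly (5). We show that with state constraints it tends to (6) as $R\to\infty$, and that the difference can be as large as possible: one equation among the state constraints can reduce (4) to weak stationarity. This is proved for strongly regular variational inequalities over polyhedra, with polyhedral $\Xi$, under a linear independence condition.

The theory of exact penalties concerns mostly local minimizers and directional stationarity. See Burke (1991), Scholtes and Stöhr (1999) and, for a recent analysis of the gap penalty, arXiv:2612.32369. It does not exclude additional Clarke stationary points. That (4) *implies* a condition of type (6) is just Clarke's chain rule, and conditions of this type are also the target of the method of Grimmer and Jia (2023). Our contribution is the converse direction and its consequences. The idea behind Section 3 goes back to Rockafellar (1985), who proved that the Clarke normal cone to a Lipschitzian manifold is a subspace.

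Two known difficulties differ from the one studied here. The first is convergence to C- or M-stationary points admitting descent, see Leyffer and Munson (2007); our points need not even be C-stationary. The second is the use of false subgradients, see Outrata and Červinka (2009) and Gfrerer, Kočvara and Outrata (2024); all subgradients below are true ones.

Section 2 identifies the limit of (4) and decides when it is weaker than (5). Section 3 treats state constraints containing an equation. In Section 4 we show that the additional stationary points do stop descent methods.

Our notation is as follows. The distance $d_\Xi$ is taken in an arbitrary norm on $\mathbb R^m$, whose dual norm is $|\cdot|_*$, while $\|\cdot\|$ is Euclidean. We write $K^\circ$ for the polar of a cone $K$, $\operatorname{ri}$ for the relative interior, $\partial$ and $D^*$ for the limiting subdifferential and coderivative, and $\bar\partial$ for the Clarke subdifferential or Jacobian. We use the relations

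$$
D(a)=\partial\langle a,s\rangle(\hat x),\qquad \operatorname{conv}D(a)=\{H^\top a\mid H\in\bar\partial s(\hat x)\},\tag{7}
$$

see Mordukhovich (1994). We also use the chain rule of Clarke (1983), Theorem 2.6.6, which gives

$$
\bar\partial P_R(\hat x)\subset C_R:=\operatorname{conv}\{\xi+H^\top(\gamma+\eta)\mid H\in\bar\partial s(\hat x),\ \eta\in N,\ |\eta|_*\le R\}.\tag{8}
$$

## 2. Analysis of stationary points

From now on we make the following assumption.

**(A)** $S(x)=\{y\mid 0\in F(x,y)+N_\Gamma(y)\}$, where $F$ is continuously differentiable, $\Gamma$ and $\Xi$ are convex polyhedra, and the strong regularity condition of Robinson (1980) holds at $(\hat x,\hat y)$.

This ensures the ImP-hypothesis. Let $\hat F$, $A$, $Z$ be the values of $F$, $\nabla_xF$, $\nabla_yF$ at $(\hat x,\hat y)$. Let $K:=T_\Gamma(\hat y)\cap\hat F^\perp$ be the critical cone and $L:=K\cap(-K)$. Put

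$$
W(a):=\{b\in\operatorname{span}K\mid Z^\top b-a\perp L\},\qquad U:=W(0).
$$

The graph of $W$ is a linear subspace. We call $\hat x$ *weakly stationary* if

$$
0\in\xi-A^\top b+N_\omega(\hat x)\quad\text{for some }\eta\in N,\ b\in W(\gamma+\eta).\tag{9}
$$

For $\Gamma=\mathbb R^m_+$ this is the notion of Scheel and Scholtes (2000), which imposes no sign conditions on the multipliers of biactive indices. Our second assumption is the nondegeneracy condition

**(ND)** $\quad\eta\in\operatorname{span}N,\ \ b\in W(\eta),\ \ A^\top b=0\quad\Longrightarrow\quad b=0,\ \eta=0.$

It is the usual MPEC linear independence condition for the equilibrium and state constraints; on its genericity see Scholtes and Stöhr (2001). For $\omega=\mathbb R^n$ it makes the pair $(b,\eta)$ in (9) unique.

**LEMMA 1** *Let (A) hold. For each face $G$ of $K$ and each $a\in\mathbb R^m$ there is exactly one vector $b_G(a)$ with*

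$$
b_G(a)\in\operatorname{span}G,\qquad Z^\top b_G(a)-a\perp G.
$$

*It is linear in $a$ and belongs to $W(a)$. Define matrices $H_G$ by $H_G^\top a=-A^\top b_G(a)$.*

*If (ND) holds too, then for each $G$ there are points $x^j\to\hat x$ such that $s$ is continuously differentiable around $x^j$,*

$$
\nabla s(x^j)\to H_G,\qquad s(x^j)\in\Xi\cap(\hat y+N^\perp).
$$

*Moreover, $\bar\partial s(\hat x)=\operatorname{conv}\{H_G\}$ and $H_G^\top a\in D(a)$.*

*Proof.* By the reduction lemma of Dontchev and Rockafellar (1996), for small $v,w$ one has $w-\hat F\in N_\Gamma(\hat y+v)$ if and only if $w\in N_K(v)$. Further, $\operatorname{Gph}N_K$ is the union of the sets $G\times G^*$, where $G^*:=K^\circ\cap G^\perp$, and $\operatorname{span}G^*=G^\perp$.

Let $v\in\operatorname{span}G$ and $Zv\perp G$. Take small vectors $v_0\in\operatorname{ri}G$ and $w_0\in\operatorname{ri}G^*$. For small $|t|$, each vector $v_0+tv$ solves $Zv_0+w_0\in Z(\cdot)+N_K(\cdot)$. Strong regularity yields $v=0$. Hence the compression of $Z$ to $\operatorname{span}G$ is nonsingular, and the assertions on $b_G$ follow, since $L\subset G\subset K$.

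By the implicit function theorem, the system

$$
y-\hat y\in\operatorname{span}G,\qquad F(x,y)-\hat F\perp G
$$

defines a continuously differentiable map $s_G$ near $\hat x$. The vector $v=\nabla s_G(\hat x)d$ satisfies $v\in\operatorname{span}G$ and $Ad+Zv\perp G$. Therefore $\langle a,v\rangle=\langle b_G(a),Zv\rangle=-\langle b_G(a),Ad\rangle$, that is, $\nabla s_G(\hat x)=H_G$. Since $s$ is a continuous selection of the maps $s_G$, we get $\bar\partial s(\hat x)\subset\operatorname{conv}\{H_G\}$, see Scholtes (2012), Proposition 4.3.1.

Now consider the map

$$
(x,y)\mapsto\big((y-\hat y)\bmod L,\ \ (\hat F-F(x,y))\bmod K^\perp,\ \ (y-\hat y)\bmod N^\perp\big).
$$

Condition (ND) says that the adjoint of its derivative at $(\hat x,\hat y)$ is injective, so the map is open there. For $t_j\downarrow0$ we thus find $(x^j,y^j)\to(\hat x,\hat y)$ with

$$
y^j-\hat y\in t_jv_0+L\subset\operatorname{ri}G,\qquad
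\hat F-F(x^j,y^j)\in t_jw_0+K^\perp\subset\operatorname{ri}G^*,\qquad y^j-\hat y\in N^\perp .
$$

For large $j$, the first two relations show that $y^j=s(x^j)$ and that $s=s_G$ around $x^j$. The third gives $y^j\in\Xi$, because $\Xi$ is polyhedral. Hence $H_G$ is a limit of Jacobians of $s$, which proves the remaining assertions. ∎

**PROPOSITION 1** *Let (A) and (ND) hold, and let $R>0$. Let $\Psi$ be a Lipschitz function near $\hat x$ with $\Psi\ge P_R$, and with $\Psi=\theta$ on $s^{-1}(\Xi)$. Then $C_R\subset\bar\partial\Psi(\hat x)$. In particular,*

$$
\bar\partial P_R(\hat x)=C_R=\operatorname{conv}\{\xi+H_G^\top(\gamma+\eta)\mid G\text{ a face of }K,\ \eta\in N,\ |\eta|_*\le R\}.\tag{10}
$$

*Proof.* Fix $G$ and $\eta$ as in (10). Since $R\,d_\Xi(y)\ge\langle\eta,y-\hat y\rangle$ for all $y$, we have

$$
\Psi(x)\ge\theta(x)+\langle\eta,s(x)-\hat y\rangle .
$$

At the points $x^j$ from Lemma 1 equality holds and the right-hand side is smooth. Its gradient therefore belongs to $\bar\partial\Psi(x^j)$. In the limit we get $\xi+H_G^\top(\gamma+\eta)\in\bar\partial\Psi(\hat x)$. It remains to take convex hulls and use (8). ∎

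Consequently, an $R$-stationary point is Clarke stationary for every such $\Psi$. This includes $\theta$ plus a sufficiently large multiple of the distance to $s^{-1}(\Xi)$ in the control space. A different choice of the penalty term thus cannot remove the points described below, unless it is smaller than $R\,d_\Xi\circ s$ somewhere.

**THEOREM 1** *Let (A) and (ND) hold. The sets $\bar\partial P_R(\hat x)$ increase with $R$, and*

$$
\operatorname{ri}C_\infty\subset\bigcup_{R>0}\bar\partial P_R(\hat x)\subset C_\infty .
$$

*In particular, $R$-stationarity implies (6), and (6) implies weak stationarity. Conversely, if $0\in\operatorname{ri}(C_\infty+N_\omega(\hat x))$, then $\hat x$ is $R$-stationary for all large $R$.*

*Proof.* By (7) and Lemma 1, $C_\infty$ consists of the vectors

$$
p=\xi+H^\top\gamma+\sum_GH_G^\top\eta_G,\qquad H\in\operatorname{conv}\{H_G\},\quad\eta_G\in N.\tag{11}
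$$

Monotonicity and the second inclusion follow from (10). Since $b_G(a)\in W(a)$ and $\operatorname{Gph}W$ is a subspace, $p=\xi-A^\top b$ with $b\in W(\gamma+\sum_G\eta_G)$. So (6) implies (9).

Let $q$ be the number of faces of $K$ and $0<t<1/q$. For $p$ as in (11), the vector

$$
(1-qt)(\xi+H^\top\gamma)+t\sum_G\big(\xi+H_G^\top(\gamma+\eta_G/t)\big)
$$

belongs to $C_R$ for large $R$, and it tends to $p$ as $t\downarrow0$. The convex set $\bigcup_RC_R$ is thus dense in $C_\infty$ and contains its relative interior. The last assertion follows because the relative interior of a sum of convex sets is the sum of their relative interiors. ∎

Observe that $C_\infty$ does not depend on the norm defining $d_\Xi$. The relative interior cannot be omitted, as the next example shows.

**EXAMPLE 1** Let $x=(x_0,x_1)$, $y=(y_0,y_1)$, $\omega=\mathbb R^2$, $\Gamma=\mathbb R\times\mathbb R_+$ and $F(x,y)=y-x$. Take $\Xi=\{y\mid y_0+y_1\le0\}$ with the sum norm, $f(x,y)=-\alpha x_1-y_0-y_1$ and $\hat x=\hat y=0$. Then

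$$
C_R=(0,-\alpha)+\operatorname{conv}\{(\tau-1)(1,\sigma)\mid\tau\in\{0,R\},\ \sigma\in\{0,1\}\}.
$$

For $R\ge1$, the first coordinate vanishes exactly when $\tau=R$ has weight $1/R$. So the origin is $R$-stationary if and only if $|\alpha|\le1-1/R$. Conditions (3) and (6) hold for $|\alpha|\le1$, whereas (2) and (5) hold only for $\alpha=0$.

The next statement shows that this behavior occurs whenever the active state constraints feel a kink of $s$. It also says exactly when the implication (2) $\Rightarrow$ (3) can be reversed.

**THEOREM 2** *Under (A) and (ND), the following properties are equivalent.*

*(i) For every $\nu\in N$, the vector $H_G^\top\nu$ does not depend on $G$.*

*(ii) For all $f$ and $\omega$, condition (3) implies (2).*

*(iii) For all $f$, $\omega$ and $R$, $R$-stationarity implies (5).*

*If (i) fails, then for every $R>0$ there is a linear objective for which, with $\omega=\mathbb R^n$, the point $\hat x$ is $R$-stationary and violates (5).*

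*Proof.* Let (i) hold. For $\eta\in N$ the Clarke subdifferential of $\langle\eta,s\rangle$ at $\hat x$ is a singleton, so this function is strictly differentiable there. By (7), $D(\gamma+\eta)=D(\gamma)+D(\eta)$, which is (ii). Further, a convex combination of vectors $\xi+H_i^\top(\gamma+\eta_i)$ equals $\xi+\bar H^\top(\gamma+\bar\eta)$, where $\bar H$ and $\bar\eta$ are the corresponding averages. This proves (iii).

Suppose now that $w:=(H_G-H_{G'})^\top\nu\ne0$ for some $\nu\in N$. Scale $\nu$ so that $|\nu|_*=R/2$. Take $\omega=\mathbb R^n$ and the linear objective with $\gamma=-\nu$ and $\xi=-cw$, where $c>0$.

Then (9) holds with $\eta=\nu$ and $b=c(b_G(\nu)-b_{G'}(\nu))\in U$. If (5) held with some $\eta'$, then (9) would hold with $\eta'$, and (ND) would give $\eta'=\nu$. But $D(\gamma+\nu)=D(0)=\{0\}$ and $\xi\ne0$. So (5), and hence (2), fails for every $c>0$.

For $c=1$ we have $-\xi=H_{G'}^\top\gamma+H_G^\top\nu$, so (3) holds. For $c=1/2$ we have

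$$
0=\tfrac12\big(\xi+H_G^\top(\gamma+2\nu)\big)+\tfrac12\big(\xi+H_{G'}^\top\gamma\big)\in C_R .
$$

Thus both (ii) and (iii) fail. ∎

**REMARK 1** By (ND), the linear map $(b,\eta)\mapsto A^\top(b+b_L(\eta))$ is injective on $U\times\operatorname{span}N$. For $n=1$ we therefore have $U=\{0\}$ or $N=\{0\}$, and (i) holds in both cases. The Stackelberg test problem of Outrata and Červinka (2009) has one control, so it cannot exhibit the effect at nondegenerate points.

## 3. State constraints containing an equation

If the description of $\Xi$ contains an equation $\langle\nu,y\rangle=\text{const}$, then $\nu\in N\cap(-N)$. We introduce the subspace

$$
U_0:=\Big\{\sum_Gb_G(\nu_G)\ \Big|\ \nu_G\in N\cap(-N),\ \sum_G\nu_G=0\Big\}\subset U
$$

and the number $r:=\dim K-\dim L$. For $\Gamma=\mathbb R_+^m$, $r$ is the number of biactive indices.

**THEOREM 3** *Under (A) and (ND), the following properties are equivalent.*

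*(i) For all $f$ and $\omega$, the point $\hat x$ is weakly stationary if and only if it is $R$-stationary for all large $R$.*

*(ii) $U_0=U$.*

*Moreover, there are $r$ hyperplanes in $\mathbb R^m$, depending only on $Z$ and $K$, such that (ii) holds whenever $N\cap(-N)$ contains a vector outside their union.*

*Proof.* (ii) $\Rightarrow$ (i). In view of Theorem 1, we only have to show that (9) implies $R$-stationarity for large $R$. Let $(b,\eta)$ satisfy (9), put $a:=\gamma+\eta$, and let $q$ be the number of faces of $K$. Both $b$ and $\frac1q\sum_Gb_G(a)$ belong to $W(a)$, so their difference lies in $U$. By (ii) it equals $\sum_Gb_G(\nu_G)$ with $\nu_G\in N\cap(-N)$. Hence

$$
\xi-A^\top b=\frac1q\sum_G\big(\xi+H_G^\top(\gamma+\eta+q\nu_G)\big).
$$

By (10), this vector belongs to $\bar\partial P_R(\hat x)$ as soon as $R\ge\max_G|\eta+q\nu_G|_*$.

(i) $\Rightarrow$ (ii). Given $b\in U$, take $\omega=\mathbb R^n$, $\gamma=0$ and $\xi=A^\top b$. Then (9) holds with the pair $(b,0)$. By (i) and (10), $-\xi=\sum_GH_G^\top\eta_G$ with some $\eta_G\in N$. So (9) holds also with the pair $\big(\sum_Gb_G(\eta_G),\sum_G\eta_G\big)$. By (ND) the two pairs coincide. From $\sum_G\eta_G=0$ we get $\eta_G\in N\cap(-N)$ for every $G$, and so $b\in U_0$.

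For the last assertion, fix a chain of faces $L=G_0\subset G_1\subset\dots\subset G_r=K$ whose dimensions increase by one. The linear map $\beta_i:=b_{G_i}-b_{G_{i-1}}$ is nonzero, because $b_G$ maps onto $\operatorname{span}G$. So its kernel lies in a hyperplane.

Let $\nu\in N\cap(-N)$ avoid these $r$ hyperplanes. Then

$$
0\ne\beta_i(\nu)\in U_0\cap\operatorname{span}G_i,\qquad Z^\top\beta_i(\nu)\perp G_{i-1}.
$$

The compression of $Z$ to $\operatorname{span}G_{i-1}$ is nonsingular, so $\beta_i(\nu)\notin\operatorname{span}G_{i-1}$. The vectors $\beta_1(\nu),\dots,\beta_r(\nu)$ are therefore linearly independent. Finally, $\dim U=r$, since the compression of $Z$ to $L$ is nonsingular. Thus $U_0=U$. ∎

A single equation in general position thus removes the sign conditions for all biactive indices at once, however many there are. One might hope to avoid this by keeping $R$ close to the exactness threshold. The next example shows that there may be no suitable value.

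**EXAMPLE 2** Let $x,y\in\mathbb R^{k+1}$ be indexed by $0,\dots,k$. Put $\omega=\mathbb R^{k+1}$, $\Gamma=\mathbb R\times\mathbb R^k_+$ and $F(x,y)=y-x$, so that $s(x)=(x_0,x_1^+,\dots,x_k^+)$. Take $\Xi=\{y\mid y_0+\dots+y_k=0\}$ with the sum norm. Then

$$
d_\Xi(s(x))=|g(x)|,\qquad g(x):=x_0+\sum_{i=1}^kx_i^+ .
$$

Conditions (A), (ND) and $U_0=U$ hold at all feasible points. For $\kappa\ge0$ let

$$
f(x,y)=\sum_{i=1}^k\Big(\frac{y_i^2}2-x_i\Big)-\kappa\Big(\sum_{i=1}^ky_i\Big)\Big(\sum_{i=0}^ky_i\Big).
$$

The feasible set is parameterized by $x_1,\dots,x_k$. On it, $\theta=\sum_i\varphi(x_i)$ with the convex differentiable function $\varphi(t)=\frac12(t^+)^2-t$. So the MPEC has exactly one local solution, given by $x_1=\dots=x_k=1$, with value $-k/2$.

At a feasible point put $\lambda:=\kappa\sum_{i\ge1}x_i^+$. By (10), $\bar\partial P_R(x)$ is the convex hull of the vectors

$$
(0,\varphi'(x_1),\dots,\varphi'(x_k))+(\tau-\lambda)(1,\sigma_1,\dots,\sigma_k),\qquad\tau=\pm R .
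$$

Here $\sigma_i=1$ if $x_i>0$, $\sigma_i=0$ if $x_i<0$, and $\sigma_i\in\{0,1\}$ if $x_i=0$.

A convex combination has zero first coordinate exactly when $\tau=R$ has weight $(R+\lambda)/2R$. For $x_i\ne0$, stationarity then forces $x_i=1$. For $x_i=0$, the average of $(\tau-\lambda)\sigma_i$ has to equal $1$. This average can take any value whose modulus is at most $(R^2-\lambda^2)/2R$, simultaneously for all such $i$. Consequently:

- the solution is $R$-stationary if and only if $R\ge\kappa k$;
- each of the other $2^k-1$ feasible points with $x_1,\dots,x_k\in\{0,1\}$ is $R$-stationary if and only if $R\ge1+\sqrt{1+\lambda^2}$;
- there are no further $R$-stationary points.

The $2^k-1$ additional points violate (5). They are not even C-stationary in the sense of Scheel and Scholtes (2000), since the two multipliers of each biactive index are $-1$ and $1$.

For $\kappa=2$ these points have $\lambda\le2k-2$, so their thresholds do not exceed $2k$. Hence *every* parameter for which the solution is $R$-stationary makes all $2^k$ points $R$-stationary.

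## 4. Behavior of descent methods

Following Goldstein (1977), put

$$
\partial_\varepsilon P_R(x):=\operatorname{conv}\bigcup_{\|x'-x\|\le\varepsilon}\bar\partial P_R(x').
$$

Goldstein's method moves against the least-norm element of this set, which bundle methods approximate by collecting subgradients. The resulting step $d$ satisfies $\langle p,d\rangle\le0$ for all $p\in\partial_\varepsilon P_R(x)$.

In the next theorem $F$ is affine, $Z$ is positive definite, $\omega=\mathbb R^n$, and $\Xi=\{y\mid\langle\nu,y\rangle=c_0\}$ with $|\nu|_*=1$. Then (A) holds at all feasible points, $S=s$ is piecewise affine, and $d_\Xi(s(x))=|g(x)|$ with $g:=\langle\nu,s\rangle-c_0$.

To a face $\Gamma'$ of $\Gamma$ we associate the *regime*

$$
X:=\{x\mid s(x)\in\Gamma',\ -F(x,s(x))\in N_\Gamma(y')\},\qquad y'\in\operatorname{ri}\Gamma' .
$$

It is a polyhedron on which $s$ is affine. For a complementarity problem, it consists of the controls compatible with a given active set.

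**THEOREM 4** *In this setting, let (ND) and $U_0=U$ hold at all feasible points of a regime $X$. Let $x^0\in\operatorname{int}X$ be feasible and $\Lambda>0$. Then there are $c\in(0,1]$ and $R_0>0$ with the following property. If $0<\varepsilon\le1$ and $R\ge R_0/\varepsilon$, then every sequence $x^{j+1}=x^j+d^j$ satisfying*

$$
\|d^j\|\le c\varepsilon,\qquad\sum_j\|d^j\|\le\Lambda,\qquad\langle p,d^j\rangle\le0\ \text{ for all }p\in\partial_\varepsilon P_R(x^j)\tag{12}
$$

*remains in $\operatorname{int}X$.*

*Proof.* Write $X=\{x\mid h_l(x)\ge0\text{ for all }l\}$ with finitely many affine functions $h_l$, $\|\nabla h_l\|=1$. Let $B$ be the ball of radius $\Lambda$ around $x^0$, and put $X_l:=\{x\in X\mid h_l(x)=g(x)=0\}$.

*Step 1: steps near $X_l$ are almost parallel to the wall $h_l=0$.* Let $\bar x\in X_l$ with $\|\bar x-x^0\|\le\Lambda+1$, and form $K,L,U,H_G,\xi,\gamma$ at $\bar x$. We claim that $\nabla h_l\in A^\top U$.

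Indeed, let $d\perp A^\top U$. Then $Ad\in U^\perp=K^\perp+ZL$, so $Ad+Zv\in K^\perp$ for some $v\in L$. The smallest face of $\Gamma$ containing $s(\bar x)$ is parallel to $L$. The smallest face of $N_\Gamma(s(\bar x))$ containing $-F(\bar x,s(\bar x))$ spans $K^\perp$. Hence, for small $|t|$, we have $s(\bar x+td)=s(\bar x)+tv$ and $\bar x+td\in X$. This gives $\langle\nabla h_l,d\rangle=0$ and proves the claim.

Since $U_0=U$, we can write $\nabla h_l=\sum_GH_G^\top\nu_G$ with $\nu_G\in\mathbb R\nu$ and $|\nu_G|_*\le c_1$. Only finitely many critical cones occur, so $c_1$ can be chosen independently of $\bar x$ and $l$. With $q$ the number of faces of $K$, (10) shows that $\bar\partial P_R(\bar x)$ contains both vectors

$$
\frac1q\sum_G\Big(\xi+H_G^\top\Big(\gamma\pm\frac R{c_1}\nu_G\Big)\Big)=p_0\pm\frac R{qc_1}\nabla h_l .
$$

Here $p_0$ is bounded independently of $\bar x$ and $R$. By (12), there is a constant $c_2$ such that

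$$
|h_l(x^{j+1})-h_l(x^j)|\le c_2\|d^j\|/R\quad\text{whenever }d_{X_l}(x^j)\le\varepsilon,\tag{13}
$$

where $d_{X_l}$ is the Euclidean distance.

*Step 2: choice of the constants.* If $X_l\ne\emptyset$, the error bound of Hoffman (1952) bounds $d_{X_l}$ on $X$ by a multiple of $h_l+|g|$. If $X_l=\emptyset$, then $h_l+|g|$ has a positive minimum on $X\cap B$. We can therefore choose $c\in(0,1]$ with $c\le\min_lh_l(x^0)$ such that, for all $l$ and all $\varepsilon\in(0,1]$,

$$
x\in X\cap B,\quad h_l(x)\le2c\varepsilon,\quad|g(x)|\le c\varepsilon\quad\Longrightarrow\quad d_{X_l}(x)\le\varepsilon.\tag{14}
$$

Let $\ell$ be a Lipschitz constant of $\theta$ on $B$, and take $R_0>\max\{\ell,c_2\}\Lambda/c$.

*Step 3: induction.* By (12) and the mean value theorem, $P_R(x^j)$ does not increase. Since $g(x^0)=0$, we obtain

$$
|g(x^j)|\le\frac{\theta(x^0)-\theta(x^j)}R\le\frac{\ell\Lambda}R\le c\varepsilon .
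$$

Assume that $x^0,\dots,x^j\in X$ and fix $l$. A step from a point with $h_l>2c\varepsilon$ ends at a point with $h_l>c\varepsilon$. By (14), every other step obeys (13). Counting from the last step of the first kind, or from $x^0$ if there is none, we get

$$
h_l(x^{j+1})\ge c\varepsilon-c_2\Lambda/R>0 .
$$

Thus $x^{j+1}\in\operatorname{int}X$. ∎

**REMARK 2** Suppose that $A$ is surjective. Then (ND) means that $\nu$ is not orthogonal to $L$. Together with Theorem 3, this shows that the hypotheses of Theorem 4 hold in all regimes unless $(\nu,c_0)$ lies in a finite union of hyperplanes.

The length bound in (12) is automatic for Goldstein's method if $\theta$ is bounded below and the method stops once the least norm falls below a tolerance $\delta>0$. Each step then decreases $P_R$ by at least $\delta\|d^j\|$, so one can take $\Lambda=(\theta(x^0)-\inf\theta)/\delta$, independently of $R$ and $\varepsilon$.

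In Theorem 4 the parameter is large compared with $1/\varepsilon$. In Example 2 a fixed parameter suffices, whatever radii are used.

**PROPOSITION 2** *Consider Example 2 with $\kappa=0$ and $R\ge2k$. Let $v^j$ be the least-norm element of $\partial_{\varepsilon_j}P_R(x^j)$, where the radii $\varepsilon_j>0$ are arbitrary. Put $x^{j+1}=x^j-t_jv^j/\|v^j\|$ with $0\le t_j\le\varepsilon_j$, and $x^{j+1}=x^j$ if $v^j=0$. If $x^0$ lies in the open orthant*

$$
O:=\{x\mid x_0>0,\ x_1<0,\dots,x_k<0\},
$$

*then so do all iterates. If, moreover, $t_j=\varepsilon_j$ and the radius is changed only when $v^j=0$, by halving, then $x^j\to0$.*

*Proof.* On $O$ the function $P_R$ is linear, with gradient $p=(R,-1,\dots,-1)$. Fix $x\in O$ and $\varepsilon>0$, and put $I:=\{i\mid|x_i|\le\varepsilon\}$.

For $i\notin I$, all elements of $\partial_\varepsilon P_R(x)$ have the $i$-th coordinate $p_i$. For $i\in I$, replacing $x_i$ by zero gives a point within distance $\varepsilon$ of $x$. At that point $\bar\partial P_R$ contains $p+Re_i$ if $i\ge1$, and $p-2Re_0$ if $i=0$.

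Give the former vectors the weight $1/R$ each, the latter the weight $1/2$, and $p$ the remaining weight. This is possible since $k/R+1/2\le1$. We obtain the vector $v$ with $v_i=0$ for $i\in I$ and $v_i=p_i$ otherwise, which must be the least-norm element. So the coordinates in $I$ do not move, and the others move by at most $\varepsilon<|x_i|$. Hence the iterates stay in $O$.

Under the additional rule, a step with $v^j\ne0$ decreases $P_R$ by $\varepsilon_j\|v^j\|\ge\varepsilon_j$. As $P_R>0$ on $O$, each radius is used only finitely often. When $v^j=0$, all $|x_i^j|$ are at most $\varepsilon_j$. Thus $P_R(x^j)\downarrow0$, which on $O$ implies $x^j\to0$. ∎

For $\kappa=0$ the penalty is exact for every $R>0$. The function $P_R$ then has a single local minimizer, with value $-k/2$. The method nevertheless converges, from an open set of starting points, to a point with value $0$ that is not C-stationary.

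**REMARK 3** The loss is caused by the nonsmoothness of the penalty term. Replace $R\,d_\Xi$ by its Moreau envelope $\pi_\mu$, and let $x^\mu\to\hat x$, as $\mu\downarrow0$, be Clarke stationary for $\theta+\pi_\mu\circ s$ on $\omega$. Since $\pi_\mu$ is smooth, the chain rule gives

$$
0\in\nabla_xf(x^\mu,s(x^\mu))+H_\mu^\top\big(\nabla_yf(x^\mu,s(x^\mu))+\eta_\mu\big)+N_\omega(x^\mu).
$$

Here $H_\mu\in\bar\partial s(x^\mu)$ and $\eta_\mu\in R\,\partial d_\Xi(y_\mu)$ for some $y_\mu\to\hat y$. Passing to a subsequence yields (5). The price is that the smoothed penalty is in general no longer exact.

## Conclusion

For strongly regular equilibria over polyhedra and nondegenerate feasible points, the exact penalization of polyhedral state constraints leads, as the parameter grows, to the convexified form of condition (3) rather than of (2). With an equation in general position among the state constraints, it leads to weak stationarity only. The additional points can be exponentially many for every exact parameter, and they can attract descent methods.

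Our statements about iterates concern methods of Goldstein type. For the BT code we have identified the points at which its stationarity criterion is met, but we have not analyzed its trajectories.

## References

Burke, J.V. (1991) Calmness and exact penalization. *SIAM J. Control Optim.* **29**, 493–497.

Clarke, F.H. (1983) *Optimization and Nonsmooth Analysis.* Wiley, New York.

Dontchev, A.L. and Rockafellar, R.T. (1996) Characterizations of strong regularity for variational inequalities over polyhedral convex sets. *SIAM J. Optim.* **6**, 1087–1105.

Gfrerer, H., Kočvara, M. and Outrata, J.V. (2024) On the role of semismoothness in the implicit programming approach to selected nonsmooth optimization problems. Preprint.

Goldstein, A.A. (1977) Optimization of Lipschitz continuous functions. *Math. Prog.* **13**, 14–22.

Grimmer, B. and Jia, Z. (2023) Goldstein stationarity in Lipschitz constrained optimization. Preprint.

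Hoffman, A.J. (1952) On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49**, 263–265.

Leyffer, S. and Munson, T.S. (2007) A globally convergent filter method for MPECs. Preprint, Argonne National Laboratory.

Mordukhovich, B.S. (1994) Generalized differential calculus for nonsmooth and set-valued mappings. *J. Math. Anal. Appl.* **183**, 250–288.

*On local minimizers of the gap penalty for generalized bilevel programs* (2026). Preprint, arXiv:2612.32369.

Outrata, J.V. and Červinka, M. (2009) On the implicit programming approach in a class of mathematical programs with equilibrium constraints. *Control and Cybernetics* **38**, 4B.

Robinson, S.M. (1980) Strongly regular generalized equations. *Math. Oper. Res.* **5**, 43–62.

Rockafellar, R.T. (1985) Maximal monotone relations and the second derivatives of nonsmooth functions. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **2**, 167–184.

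Scheel, H. and Scholtes, S. (2000) Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. *Math. Oper. Res.* **25**, 1–22.

Scholtes, S. (2012) *Introduction to Piecewise Differentiable Equations.* Springer, New York.

Scholtes, S. and Stöhr, M. (1999) Exact penalization of mathematical programs with equilibrium constraints. *SIAM J. Control Optim.* **37**, 617–652.

Scholtes, S. and Stöhr, M. (2001) How stringent is the linear independence assumption for mathematical programs with complementarity constraints? *Math. Oper. Res.* **26**, 851–863.

Schramm, H. and Zowe, J. (1992) A version of the bundle idea for minimizing a nonsmooth function: conceptual idea, convergence analysis, numerical results. *SIAM J. Optim.* **2**, 121–152.
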